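\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EAO}{\operatorname{EAO}}

\title{A Memory Hierarchy of Privacy Filters and Odometers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy filters and odometers that look at realised outputs can outperform those that know only which mechanisms were run. Taylor, Vippathalla and Coon proved that this advantage can be unbounded, and asked whether a simple summary of the interaction is enough to obtain it. We determine how large an online summary must be for a basic process: repeated $\kappa$-differentially private randomised response on each of $d$ binary records.

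Fix $\eps>0$ and put $m=\eps/\kappa$. Suppose that $d\to\infty$, $\log d=o(\log(1/\delta))$ and $\log(1/\delta)=m^{o(1)}$. For each fixed $\varphi\in[0,1)$, the best $(\eps,\delta)$-valid filter with $\varphi d\log_2m$ bits of memory has $(1+o(1))/(1-\varphi)$ times the utility of the best filter that ignores the outputs. An unbounded advantage is therefore available, but only with essentially the memory of one counter per record. An analogous law holds for odometers, with factor $\sqrt{1-\varphi}$. Under pure differential privacy, with $m\to\infty$ and $\log(2d)=m^{o(1)}$, the optimal utility is $m^{1+\varphi+o(1)}$ for $\varphi\in(0,1)$. This gives a continuum of polynomially separated classes.

The memory lower bounds behind these laws hold for every $d$, for randomised procedures, and also for Gaussian noise.
\end{abstract}

\section{Introduction}

A privacy filter ends a sequence of data releases before a differential privacy (DP) guarantee is broken. A privacy odometer reports a running bound on the privacy loss. Taylor, Vippathalla and Coon \cite{TVC} classify these procedures by what they use: the specification of the process, the mechanisms instantiated so far, or the whole realised interaction. They show that each step up can improve performance by an arbitrarily large factor.

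The last step is a long one, from knowing none of the outputs to knowing all of them. The authors of \cite{TVC} ask which useful classes lie in between, and whether a simpler summary can replace the interaction. Their own example is encouraging. The filter in their mechanism-to-realisation separation remembers a single bit, namely whether any loss has occurred yet.

A database usually has many neighbours, however, and each has its own privacy loss. This leads to our question: \emph{how much must a procedure remember about the outputs in order to benefit from them?}

We study the process that, in every round, applies $\kappa$-DP randomised response to each of $d$ binary records. With $m=\eps/\kappa$, advanced composition allows about $m^2/(2\log(1/\delta))$ rounds. A filter that keeps a counter of about $\log_2m$ bits for every record allows $\Omega(m^2/\log(2d))$ rounds, which is far more when $\delta$ is small. We find the trade-off between these two extremes.

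\subsection{Our Contributions}

\paragraph{The memory cost of filter utility.}
Fix $\eps$ and let $u_0=m^2/(2\log(1/\delta))$. For $m\ll u\ll m^2$, every valid filter with utility $u$ needs
\[
\Bigl(1-\frac{u_0}{u}-o(1)\Bigr)\,d\,\log_2\frac um
\]
bits of memory, uniformly in $d\ge1$ and $\delta\in[0,\frac12]$. When $u\ll m^2/\log(2d)$, a deterministic filter matches this bound, up to the $o(1)$ term, one extra counter, and $O(\log\log(dm))$ bits per counter (Theorem~\ref{thm:filter}).

\paragraph{The memory cost of odometer precision.}
For small $\kappa$ we prove a lower bound of the same form for odometers. We match it when the target overshoot is at least a constant fraction of the advanced-composition value and well above $\kappa\sqrt{t\log(2d)}$, where $t$ is the horizon (Theorem~\ref{thm:odometer}).

\paragraph{Separations inside the realisation level.}
The separations of \cite{TVC} compare realisation-level procedures with those that see only the mechanisms. In the regimes of Table~\ref{tab}, we obtain unbounded separations against procedures that see every output and keep any fixed fraction $\varphi<1$ of the counter memory.

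\subsection{Quantitative Summary and Proof Ideas}

\begin{table}[ht]
\centering
\caption{Optimal performance on repeated randomised response, for fixed $\eps$ and $\varphi\in(0,1)$. Rows 1 and 3 hold up to a factor $1+o(1)$ and assume $d\to\infty$ and $\log d=o(\log(1/\delta))$. Row 1 also assumes $\log(1/\delta)=m^{o(1)}$. Row 3 also assumes $\kappa\to0$ and $\log(1/\delta)=t^{o(1)}$, and uses $h_0=\kappa\sqrt{2t\log(1/\delta)}$. Row 2 assumes $m\to\infty$ and $\log(2d)=m^{o(1)}$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
& Memory $b$ & With no memory & With $b$ bits\\
\midrule
Filter utility, $\delta>0$ & $\varphi d\log_2m$ & $u_0$ & $u_0/(1-\varphi)$\\
Filter utility, $\delta=0$ & $\varphi d\log_2m$ & $\lfloor m\rfloor$ & $m^{1+\varphi+o(1)}$\\
Odometer overshoot & $\varphi d\log_2\sqrt t$ & $h_0$ & $\sqrt{1-\varphi}\,h_0$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof ideas.}
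The construction shares its counters between the records in rotation. Each record is watched for a fraction $\varphi$ of the time, and its loss is kept small during those periods. The remaining fraction $1-\varphi$ is paid for by advanced composition.

The lower bound shows that no joint encoding of the records does better. It has two steps. First, over a block of $\ell$ rounds, a $b$-bit summary explains at most about $b/\log_2\sqrt\ell$ records' worth of the variance of the losses, whatever $d$ is.

Second, we condition on the summary at the ends of the blocks. This fixes the procedure's decision and leaves the blocks independent. The unexplained variance then produces large losses with a Gaussian-type probability, and validity requires this probability to be at most about $\delta$. The argument tolerates blocks of length up to about $(u/m)^2$, which explains the factor $\log_2(u/m)$.

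\subsection{Related Work}

Advanced and optimal composition \cite{DRV,KOV} describe what can be done without looking at outputs. Filters and odometers are due to Rogers, Roth, Ullman and Vadhan \cite{RRUV}. Pan \cite{Pan} gave a filter and an odometer that use realised outputs by maintaining the likelihood of every input. Our counters are a part-time, periodically reset version of that idea. Realisation-level filters for approximate DP were built in \cite{TVC0}. The closest work is \cite{TVC}, from which we take the model, both performance measures and the question. These papers give no memory lower bounds.

Space lower bounds are known for private streaming algorithms \cite{DSWZ,ELM}. They concern the memory needed to compute accurate private answers. Here the answers are supplied by a fixed mechanism, and only the accounting is charged.

Our first step builds on work on the coin problem. Braverman, Garg and Woodruff \cite{BGW} introduced the streaming information cost that we use. They showed that it is $\Omega(n\log n)$ for any algorithm that reduces the variance of a sum of $n$ fair coins by a constant factor, and they derived direct-sum bounds. Later work treats biased coins \cite{BGZ} and several passes \cite{BGL}. These results determine the number of bits up to a constant factor. Our whole hierarchy lies within a constant factor, so we need the sharp constant, uniformly in $d$. Proposition~\ref{prop:info} obtains it by testing their information cost against increments of a Doob martingale. The second step uses Kolmogorov's converse exponential inequality \cite[Lemma~8.1]{LT}.

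\section{Memory-Constrained Filters and Odometers}

\subsection{Sequential Privacy Model}

Databases are vectors $x\in\{-1,1\}^d$. The neighbours of $x$ are $x^1,\dots,x^d$, where $x^i$ has record $i$ flipped. We write $P_x$ for the law of the interaction on $x$. Logarithms are natural unless a base is shown.

Fix $\kappa>0$. Round $s$ releases a vector $Y_s$, and all coordinates in all rounds are independent. We consider two processes.
\begin{itemize}
\item \emph{Randomised response.} Here $Y_{s,i}=x_i$ with probability $e^\kappa/(1+e^\kappa)$, and $Y_{s,i}=-x_i$ otherwise. Put $\mu=\tanh(\kappa/2)$.
\item \emph{Gaussian noise.} Here $Y_{s,i}\sim\mathcal N(\kappa x_i/2,1)$. Put $\mu=\kappa/2$.
\end{itemize}
The request is the same in every round, so we omit it. Since validity and performance are worst-case over analysts in \cite{TVC}, our lower bounds also apply to any process in which the analyst can request one of these mechanisms in every round.

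Given $x$, let $\xi_{s,i}=x_iY_{s,i}-\mu$ and $D_{t,i}=\sum_{s\le t}\xi_{s,i}$. In both processes the cumulative privacy loss, that is, the log-likelihood ratio of the first $t$ outputs, is
\begin{equation}\label{eq:loss}
L^{(t)}(x,x^i)=\kappa(\mu t+D_{t,i}).
\end{equation}
Under $P_x$ the $\xi_{s,i}$ are independent, identically distributed and centred, with
\begin{equation}\label{eq:subg}
\E e^{\lambda\xi_{s,i}}\le e^{\lambda^2/2}\quad(\lambda\in\mathbb R),\qquad \Var\xi_{s,i}\ge1-\kappa^2/4 .
\end{equation}
Also $\kappa/3\le\mu\le\kappa/2$ when $\kappa\le1$. By \eqref{eq:subg}, the partial sums of $n$ of these variables reach a level $y>0$ with probability at most $e^{-y^2/(2n)}$, and the same holds for the level $-y$. We refer to this as Hoeffding's inequality.

\subsection{Memory Hierarchy}

Let $Z$ be the procedure's internal randomness, which is independent of the outputs.

\begin{definition}[Summary]
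For real $b\ge0$, a \emph{$b$-bit summary} is a sequence $(Q_s)_{s\ge0}$ with values in a set of at most $2^b$ elements, such that $Q_0$ is constant and
\[
Q_s=f_s(Q_{s-1},Y_s,Z)
\]
for some measurable maps $f_s$.
\end{definition}

Only the information about outputs that is carried between rounds is charged. The clock, the randomness and all computation within a round are free.

\subsection{Privacy Filters}

A filter determines the number $T$ of released outputs, where $T$ is bounded by an arbitrary constant. It is \emph{$(\eps,\delta)$-valid} if $P_x(A)\le e^\eps P_{x'}(A)+\delta$ for all neighbours $x,x'$ and every event $A$ of the stopped transcript $(Y_1,\dots,Y_T)$. Its utility is the $\delta$-clipped mean of \cite{TVC}, which we use in its summation form:
\[
U_\delta(T)=\min_x\frac1{1-\delta}\sum_{s\ge1}\bigl(P_x(T\ge s)-\delta\bigr)_+ .
\]

\begin{definition}[$b$-bit filter]
A filter is a \emph{$b$-bit filter} if, for some $b$-bit summary, $\{T>s\}\in\sigma(Q_s,Z)$ for every $s\ge0$.
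\end{definition}

\subsection{Privacy Odometers}

An odometer reports a value $\mathcal O^s$ after each round. It is \emph{$\delta$-valid} if $P_x(\exists s:L^{(s)}(x,x')>\mathcal O^s)\le\delta$ for all neighbours $x,x'$. Its precision at horizon $t$ is the expected anytime overshoot of \cite{TVC}:
\[
\EAO_t(\mathcal O)=\max_{x\sim x'}\E_x\Bigl[\max_{1\le s\le t}\bigl(\mathcal O^s-L^{(s)}(x,x')\bigr)_+\Bigr].
\]

\begin{definition}[$b$-bit odometer]
An odometer is a \emph{$b$-bit odometer} if, for some $b$-bit summary, each $\mathcal O^s$ is a function of $(Q_s,Z)$.
\end{definition}

The mechanisms in our processes are known in advance, so spec-level and mechanism-level information coincide. Both correspond to $b=0$.

\section{Value of Memory}

\subsection{Utility of Privacy Filters}

Recall that $m=\eps/\kappa$ and $u_0=m^2/(2\log(1/\delta))$. We set $u_0=0$ when $\delta=0$.

\begin{theorem}[Memory cost of filter utility]\label{thm:filter}
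For every $\eps>0$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $d\ge1$, $\delta\in[0,\frac12]$ and $Cm\le u\le m^2/C$, and put $\theta=u_0/u$.
\begin{enumerate}[label=(\alph*)]
\item For randomised response or Gaussian noise, every $(\eps,\delta)$-valid $b$-bit filter with $U_\delta(T)\ge u$ satisfies
\[
b\ge(1-\theta-\gamma)\,d\,\log_2\frac um .
\]
\item For randomised response, if also $u\le m^2/(C\log(2d))$, there is a deterministic $(\eps,\delta)$-valid $b$-bit filter with $U_\delta(T)\ge u$ and
\[
b\le\min\bigl\{d,\lceil(1-\theta+\gamma)_+\,d\rceil\bigr\}\,\log_2\Bigl(C\,\frac um\,\log\frac{dm^2}{u}\Bigr).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:filter}. Let $U^*(b)$ be the supremum of $U_\delta(T)$ over valid $b$-bit filters for randomised response.

\begin{corollary}[A continuous utility hierarchy]\label{cor:filter}
Fix $\eps>0$ and let $m\to\infty$.
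\begin{enumerate}[label=(\alph*)]
\item Suppose $d\to\infty$, $\log d=o(\log(1/\delta))$ and $\log(1/\delta)=m^{o(1)}$. For each fixed $\varphi\in[0,1)$,
\[
U^*(\varphi d\log_2m)=(1+o(1))\,\frac{u_0}{1-\varphi}.
\]
\item Suppose $\delta=0$ and $\log(2d)=m^{o(1)}$. For each fixed $\varphi\in(0,1)$,
\[
U^*(\varphi d\log_2m)=m^{1+\varphi+o(1)}.
\]
\end{enumerate}
\end{corollary}

In the regime of part (a), a summary of $o(d\log m)$ bits gives no first-order gain over ignoring the outputs. This covers any $o(d)$ running statistics of $O(\log m)$ bits each, and it covers a constant number of bits per record. Doubling the utility costs half of the counter memory, and a tenfold gain costs nine tenths. Since $U^*$ is non-decreasing, $U^*(d\log_2m)/U^*(0)\to\infty$.

\subsection{Precision of Privacy Odometers}

Recall that $h_0=\kappa\sqrt{2t\log(1/\delta)}$. We set $h_0=\infty$ when $\delta=0$.

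\begin{theorem}[Memory cost of odometer precision]\label{thm:odometer}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $d,t\ge1$, $\delta\in[0,\frac12]$, $\kappa\le1/C$ and $C\kappa\sqrt t\le h\le\kappa t/C$, and put $\theta=h^2/h_0^2$.
\begin{enumerate}[label=(\alph*)]
\item For randomised response or Gaussian noise, every $\delta$-valid $b$-bit odometer with $\EAO_t\le h$ satisfies
\[
b\ge(1-\theta-\gamma)\,d\,\log_2\frac{\kappa t}h .
\]
\item For randomised response, if also $\theta\ge\gamma$ and $h\ge C\kappa\sqrt{t\log(2d)}$, there is a deterministic $\delta$-valid $b$-bit odometer with $\EAO_t\le h$ and
\[
b\le\lceil(1-\theta+\gamma)_+\,d\rceil\,\log_2\Bigl(C\,\frac{\kappa t}h\,\log\frac{dh^2}{\kappa^2t}\Bigr).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:odometer}. Let $\EAO^*_t(b)$ be the infimum of $\EAO_t$ over valid $b$-bit odometers for randomised response.

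\begin{corollary}[A continuous precision hierarchy]\label{cor:odometer}
Suppose $\kappa\to0$, $t,d\to\infty$, $\log d=o(\log(1/\delta))$ and $\log(1/\delta)=t^{o(1)}$. For each fixed $\varphi\in[0,1)$,
\[
\EAO^*_t\bigl(\varphi d\log_2\sqrt t\,\bigr)=(1+o(1))\sqrt{1-\varphi}\;h_0 .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Discussion and Open Problems}

For repeated randomised response, the classes between the mechanism level and the realisation level form a continuum indexed by memory per record. In the regimes of the corollaries, rotating a set of ordinary counters is optimal throughout this continuum. Randomisation can be arbitrarily valuable on other processes \cite{TVC}, but here it changes none of the laws in Table~\ref{tab}.

The results concern summaries that update themselves. A procedure that can reread the transcript is using the transcript as memory. Similarly, the largest realised loss over all neighbours is a single number that supports a good filter \cite{Pan}. Our bounds show that the cost then lies in keeping this number up to date.

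Some gaps remain. We have not optimised the constants $C$, so the results are asymptotic in nature. For bounded $d$ and $\delta>0$, our bounds can differ by one counter. For Gaussian noise we have proved only the lower bounds.

Finally, the proofs use the independence of the losses of different records. For workloads of overlapping counting queries these losses are correlated, and a summary might exploit this. It would be interesting to identify the quantity that replaces $d$ in that setting.

\appendix
\section{Supporting Results}

Throughout this appendix we fix a database $x$ and write $P=P_x$. The vectors $\xi_s$ and $D_t$ lie in $\mathbb R^d$. Since $Y_s$ and $\xi_s$ determine each other, we may regard a summary as reading $\xi_s$. Propositions~\ref{prop:info} and~\ref{prop:tail} apply to both processes.

\subsection{Variance Explained by a Summary}

\begin{proposition}\label{prop:info}
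For every deterministic $b$-bit summary and all integers $\ell,K\ge1$,
\[
\E\bigl\|\E[D_\ell\mid Q_\ell]\bigr\|^2\le\frac{2(\ell+K-1)\,b}{\log_2(K+1)} .
\]
\end{proposition}

\begin{proof}
Put $F=\E[D_\ell\mid Q_\ell]$ and $A=\E\|F\|^2=\E\langle F,D_\ell\rangle$. Redefine $Q_s=Q_\ell$ for $s>\ell$. Let $M_s=\E[F\mid\xi_1,\dots,\xi_s]$ and $\Delta_s=M_s-M_{s-1}$. Then $M_0=0$, and $\Delta_s=0$ for $s>\ell$. The state $Q_\ell$ is a function of $Q_s$ and the later inputs, so $M_s$ is a function of $Q_s$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:orth}
\sum_{s=1}^\ell\E\|\Delta_s\|^2=A,\qquad\sum_{s=1}^\ell\E\langle\Delta_s,\xi_s\rangle=A .
\end{equation}

Following \cite{BGW}, for $1\le s\le\ell$ and $j\ge s$ consider the mutual information, in nats,
\[
I_{s,j}=I(\xi_s;Q_j\mid Q_{s-1}).
\]
The law of $(\xi_s,Q_j)$ given $\xi_1,\dots,\xi_{s-1}$ depends only on $Q_{s-1}$. Hence $I_{s,j}=I(\xi_s;Q_j\mid\xi_1,\dots,\xi_{s-1})$, and the chain rule gives
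\begin{equation}\label{eq:chain}
\sum_{s\le\min(j,\ell)}I_{s,j}\le H(Q_j)\le b\log2 .
\end{equation}

Since $\xi_s$ is independent of $Q_{s-1}$, the quantity $I_{s,j}$ is the expected relative entropy of the law of $\xi_s$ given $(Q_{s-1},Q_j)$ with respect to its unconditional law. By \eqref{eq:subg} and independence of the coordinates, $\log\E e^{\langle g,\xi_s\rangle}\le\|g\|^2/2$ for every $g\in\mathbb R^d$. The Donsker--Varadhan inequality therefore gives
\[
I_{s,j}\ge\E\langle G,\xi_s\rangle-\tfrac12\E\|G\|^2
\]
for every $\mathbb R^d$-valued function $G$ of $(Q_{s-1},Q_j)$.

Fix a lag $n\in\{1,\dots,K\}$. Take $j=s+n-1$ and $G=(M_j-M_{s-1})/n$. Increments after time $s$ are orthogonal to $\xi_s$, so
\[
I_{s,s+n-1}\ge\frac1n\E\langle\Delta_s,\xi_s\rangle-\frac1{2n^2}\sum_{s'=s}^{s+n-1}\E\|\Delta_{s'}\|^2 .
\]
Sum over $s\le\ell$. Each increment occurs in at most $n$ of the inner sums, so \eqref{eq:orth} yields
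\[
\sum_{s=1}^\ell I_{s,s+n-1}\ge\frac An-\frac A{2n}=\frac A{2n}.
\]
Now sum over $n$, and apply \eqref{eq:chain} for each $j\le\ell+K-1$:
\[
(\ell+K-1)\,b\log2\ge\frac A2\sum_{n=1}^K\frac1n\ge\frac A2\log(K+1).\qedhere
\]
\end{proof}

\subsection{Large Losses Missed by a Summary}

We use Kolmogorov's converse exponential inequality \cite[Lemma~8.1]{LT}. For each $\alpha>0$ there are constants $K_\alpha,c_\alpha>0$ with the following property. Let $X_1,\dots,X_J$ be independent and centred, with $|X_j|\le a$ and $V=\sum_j\E X_j^2>0$. Then
\begin{equation}\label{eq:kolm}
P\Bigl(\sum_jX_j>y\Bigr)\ge\exp\Bigl(-\frac{(1+\alpha)y^2}{2V}\Bigr)
\qquad\text{if }y\ge K_\alpha\sqrt V\text{ and }ya\le c_\alpha V .
\end{equation}

\begin{proposition}\label{prop:tail}
For every $\eta\in(0,1)$ there is a constant $C_1$ with the following property. Let $\kappa\le1/C_1$. Let the integer $t$ and the real $z>0$ satisfy $\rho:=z^2/t\ge C_1$ and $r:=t/z\ge C_1$. Suppose that $v>0$ and
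\[
b\le(1-v-\eta)\,d\log_2r .
\]
Then, for every $b$-bit summary and every event $E\in\sigma(Q_t,Z)$,
\begin{equation}\label{eq:tail}
P(E)\le e^{-\rho/C_1}+e^{\rho/(2v)}\cdot\frac1d\sum_{i=1}^dP\bigl(E\cap\{D_{t,i}>z\}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:tail} is preserved by averaging over $Z$, so we may assume that the summary is deterministic. Since $b\ge0$, we have $v+\eta\le1$. Put
\[
\alpha=\eta/16,\qquad R^2=64/\alpha,\qquad c=\min\{1,(2\alpha c_\alpha/R)^2\}.
\]
We take $C_1$ large in terms of these constants.

Let $\ell=\lfloor cr^2\rfloor$ and $J=\lfloor t/\ell\rfloor$. Since $\ell\le r^2=t/\rho$, we have $J\ge\rho/2$ and $J\ell\ge(1-\alpha)t$. Divide the first $J\ell$ rounds into $J$ blocks of length $\ell$. Write $q_j=Q_{j\ell}$ and $B_{j,i}=D_{j\ell,i}-D_{(j-1)\ell,i}$.

\medskip\noindent\emph{(a) Variance left in one block.}
Condition on $q_{j-1}$, and apply Proposition~\ref{prop:info} to block $j$ with $K=\lceil\alpha\ell\rceil$. We have $\ell+K-1\le(1+\alpha)\ell$. Since $r$ is large, $\log_2(K+1)\ge2(1-\alpha)\log_2r$. The variance explained by $q_j$, summed over the records, is thus at most
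\[
\frac{1+\alpha}{1-\alpha}(1-v-\eta)\,d\ell\le(1-v-\eta+3\alpha)\,d\ell .
\]
The total variance is at least $(1-\alpha)d\ell$ by \eqref{eq:subg}. Therefore
\begin{equation}\label{eq:left}
\sum_i\E\bigl[\Var(B_{j,i}\mid q_{j-1},q_j)\bigm|q_{j-1}\bigr]\ge(v+\eta-4\alpha)\,d\ell .
\end{equation}

\medskip\noindent\emph{(b) Revealing large block sums.}
To obtain bounded summands for \eqref{eq:kolm}, define
\[
W_{j,i}=B_{j,i}\mathbf 1\{|B_{j,i}|>R\sqrt\ell\},\qquad V_{j,i}=\Var(B_{j,i}\mid q_{j-1},q_j,W_{j,i}).
\]
Then $0\le V_{j,i}\le R^2\ell$, and $V_{j,i}=0$ when $W_{j,i}\ne0$. Let $g=\E[B_{j,i}\mid q_{j-1},q_j,W_{j,i}=0]$, viewed as a function of $(q_{j-1},q_j)$ and set to $0$ when the conditioning event is null. Since $|g|\le R\sqrt\ell$, we have $(B_{j,i}-g)^2\le4W_{j,i}^2$ when $W_{j,i}\ne0$. Hence
\[
\E\bigl[\Var(B_{j,i}\mid q_{j-1},q_j)\bigm|q_{j-1}\bigr]
\le\E\bigl[(B_{j,i}-g)^2\bigm|q_{j-1}\bigr]
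\le\E[V_{j,i}\mid q_{j-1}]+4\E W_{j,i}^2 .
\]
Integrating Hoeffding's inequality gives $\E B_{j,i}^4\le16\ell^2$. Thus $4\E W_{j,i}^2\le64\ell/R^2=\alpha\ell$, and \eqref{eq:left} gives
\begin{equation}\label{eq:left2}
\sum_i\E[V_{j,i}\mid q_{j-1}]\ge(v+\eta-5\alpha)\,d\ell .
\end{equation}

\medskip\noindent\emph{(c) Many records retain their variance.}
Let $V_i=\sum_jV_{j,i}$, so that $V_i\le R^2t$. The variable $(d\ell)^{-1}\sum_iV_{j,i}$ lies in $[0,R^2]$ and is determined by the first $j$ blocks. Its law given the first $j-1$ blocks depends only on $q_{j-1}$. By \eqref{eq:left2} and the Azuma--Hoeffding inequality, outside an event of probability at most $e^{-2\alpha^2J/R^4}\le e^{-\alpha^2\rho/R^4}$ we have
\[
\frac1d\sum_iV_i\ge(v+\eta-6\alpha)J\ell\ge(v+\eta-7\alpha)t=(v+9\alpha)t .
\]
When this holds, at least a fraction $\alpha/R^2$ of the records satisfy $V_i\ge(v+8\alpha)t$.

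\medskip\noindent\emph{(d) Conditional deviations.}
Let $\mathcal G$ be generated by $q_1,\dots,q_J$ and the outputs of rounds $J\ell+1,\dots,t$. Then $E\in\mathcal G$. Fixing the boundary states imposes a separate constraint on each block, namely that it drives the summary from $q_{j-1}$ to $q_j$. The blocks are therefore independent given $\mathcal G$.

For each $i$, let $\mathcal G_i=\sigma(\mathcal G,W_{1,i},\dots,W_{J,i})$. Each $W_{j,i}$ is a function of block $j$ alone, so the blocks are also independent given $\mathcal G_i$. Put $\bar D_i=\E[D_{t,i}\mid\mathcal G_i]$. Given $\mathcal G_i$, the difference $D_{t,i}-\bar D_i$ is a sum of $J$ independent centred variables, each bounded by $a=2R\sqrt\ell$, with total variance $V_i$. By Jensen's inequality, $\E e^{\lambda\bar D_i}\le e^{\lambda^2t/2}$, so
\begin{equation}\label{eq:mean}
P(\bar D_i<-\alpha z)\le e^{-\alpha^2\rho/2}.
\end{equation}

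On the event $A_i=\{V_i\ge(v+8\alpha)t,\ \bar D_i\ge-\alpha z\}\in\mathcal G_i$, apply \eqref{eq:kolm} conditionally with $y=(1+\alpha)z$. Its hypotheses hold because
\[
y/\sqrt{V_i}\ge\sqrt\rho/R\ge K_\alpha,\qquad ya\le4R\sqrt c\,t\le8\alpha c_\alpha t\le c_\alpha V_i .
\]
Since $v\le1$ and $\alpha\le1/16$,
\[
\frac{(1+\alpha)^3}{v+8\alpha}\le\frac{1+4\alpha}{v(1+8\alpha)}\le\frac{1-2\alpha}v\le\frac1v-2\alpha .
\]
Thus $P(D_{t,i}>z\mid\mathcal G_i)\ge e^{\alpha\rho-\rho/(2v)}$ on $A_i$. Averaging over $i$, and using step (c) and \eqref{eq:mean}, gives
\[
\frac1d\sum_iP(E\cap\{D_{t,i}>z\})
\ge e^{\alpha\rho-\rho/(2v)}\Bigl[\frac\alpha{R^2}\bigl(P(E)-e^{-\alpha^2\rho/R^4}\bigr)-e^{-\alpha^2\rho/2}\Bigr].
\]
For $C_1$ large and $\rho\ge C_1$, we have $(R^2/\alpha)e^{-\alpha\rho}\le1$ and
\[
e^{-\alpha^2\rho/R^4}+(R^2/\alpha)e^{-\alpha^2\rho/2}\le e^{-\rho/C_1}.
\]
Rearranging gives \eqref{eq:tail}.
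\end{proof}

\subsection{Rotating Counters}

\begin{proposition}\label{prop:alarm}
For every $\eta\in(0,1)$ there is a constant $C_2$ with the following property for randomised response. Let $t\ge1$ and $0\le k\le d$ be integers, and let $C_2\sqrt{t\log(2d)}\le z\le t$. There is a deterministic summary of at most
\[
k\log_2\Bigl(C_2\,\frac tz\,\log\frac{dz^2}t\Bigr)
\]
bits, and an alarm time $\tau\in\{1,\dots,t,\infty\}$ with $\{\tau\le s\}\in\sigma(Q_s)$ for all $s$, such that for every $x$ and $i$:
\begin{enumerate}[label=(\roman*)]
\item $P_x(\tau\le t)\le\eta$;
\item the probability that $D_{s,i}>z$ for some $s\le\min(\tau,t)$ is zero if $k=d$, and is always at most
\[
\exp\Bigl(-\frac{(1-\eta)^2z^2}{2(1-k/d+\eta)\,t}\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\rho=z^2/t$ and $r=t/z$, and set
\[
G=\log(2d\rho/\eta),\qquad\ell=\lceil32r^2G/\eta^2\rceil,\qquad A=\sqrt{2\ell G},\qquad J=\lceil t/\ell\rceil .
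\]
We have $\ell/t\le64G/(\eta^2\rho)$. This is at most $\eta/2$ when $C_2$ is large, because $\rho\ge C_2^2\log(2d)$. It follows that $J\le2t/\ell\le\rho$ and
\begin{equation}\label{eq:watched}
J(A+1)\le2JA\le4t\sqrt{2G/\ell}\le\eta z .
\end{equation}

Divide the $t$ rounds into $J$ blocks of length $\ell$, the last possibly shorter. In block $j$, watch records $(j-1)k+1,\dots,jk$, with indices taken modulo $d$. For each watched record, store the sum $N$ of its outputs since the start of the block. Raise the alarm if, after $n$ rounds of the block, some watched record has
\[
\bigl||N|-\mu n\bigr|>A .
\]
The summary then enters an absorbing state. This rule does not depend on $x$.

Before the alarm, each counter has at most $4A+2$ possible values at any given time. For $k\ge1$, the number of states is thus at most $(4A+2)^k+1\le(7A)^k$. For $k=0$ one state suffices. Since $A\le12rG/\eta$ and $G\le2\log(d\rho)$, the memory bound follows.

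For (i), note that $\bigl||N|-\mu n\bigr|\le|x_iN-\mu n|$ for the counter of record $i$. Hoeffding's inequality and a union bound give
\[
P_x(\tau\le t)\le2dJe^{-A^2/(2\ell)}=\eta J/\rho\le\eta .
\]

For (ii), split $D_{s,i}$ into the contributions of watched and unwatched rounds. Up to and including the alarm round, each watched block contributes $x_iN-\mu n\le|N|-\mu n\le A+1$. By \eqref{eq:watched}, these blocks contribute at most $\eta z$ in total. If $k=d$, there are no unwatched rounds and we are done.

In general, record $i$ is watched in at least $\lfloor Jk/d\rfloor$ blocks. Its unwatched rounds therefore form a fixed set of size at most $(1-k/d)t+2\ell\le(1-k/d+\eta)t$. Apply Hoeffding's inequality to these rounds at level $(1-\eta)z$.
\end{proof}

\section{Deferred Proofs}

In the proofs of both theorems we put $\eta=\gamma/20$. We take $C$ large in terms of $\gamma$ and, for filters, $\eps$. Define
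\[
(\rho_0,r_0)=\Bigl(\frac{m^2}u,\frac um\Bigr)\ \text{for filters},\qquad
(\rho_0,r_0)=\Bigl(\frac{h^2}{\kappa^2t},\frac{\kappa t}h\Bigr)\ \text{for odometers}.
\]
In both cases $\rho_0,r_0\ge C$, and $\log(1/\delta)=\rho_0/(2\theta)$ when $\delta>0$. For filters, $m=\rho_0r_0\ge C^2$, so $\kappa$ is small there too. We first record some arithmetic that the two proofs share.

For the lower bounds we may assume $\theta<1-\gamma$, and we put $v=\theta+\gamma/2<1$. Suppose that
\begin{equation}\label{eq:range}
r\ge r_0/2,\qquad\rho_0\le\rho\le(1+6\eta)\rho_0 .
\end{equation}
Then $\log_2r\ge(1-\eta)\log_2r_0$, so
\begin{equation}\label{eq:bits}
(1-\theta-\gamma)\log_2r_0\le(1-v-\eta)\log_2r .
\end{equation}
Also $v\ge(1+10\eta)\theta$. For $\delta>0$ this gives $\log(1/\delta)\ge(1+10\eta)\rho_0/(2v)$, and hence
\begin{equation}\label{eq:slack}
\delta e^{\rho/(2v)}\le e^{-2\eta\rho_0}.
\end{equation}
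This inequality is trivial for $\delta=0$.

For the constructions we put $k=\min\{d,\lceil(1-\theta+\gamma)_+d\rceil\}$ and $w=1-k/d\in[0,1]$. If $\theta\le\gamma$, then $k=d$. If $\theta\ge\gamma$, then $\theta\ge w+20\eta$, so
\begin{equation}\label{eq:need}
\log(1/\delta)\le\frac{\rho_0}{2(w+20\eta)} .
\end{equation}
Finally, since $\eta\le1/20$,
\begin{equation}\label{eq:have}
\frac{(w+\eta)(1+4\eta)}{(1-\eta)^4}\le(w+\eta)(1+10\eta)\le w+12\eta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

\paragraph{Lower bound.}
Consider a valid filter with $b<(1-\theta-\gamma)d\log_2r_0$. We show that $U_\delta(T)<u$. Fix $x$, and take
\[
t=\lfloor(1-\eta)u\rfloor\ge(1-2\eta)u,\qquad z=(1+\eta)m,\qquad E=\{T>t\}.
\]
Then $r=t/z$ and $\rho=z^2/t$ satisfy \eqref{eq:range}. By \eqref{eq:bits}, Proposition~\ref{prop:tail} applies to $E$.

The event $E_i=E\cap\{D_{t,i}>z\}$ is an event of the stopped transcript. It is also determined by $(Y_1,\dots,Y_t,Z)$, and on it $L^{(t)}(x,x^i)>(1+\eta)\eps$ by \eqref{eq:loss}. Thus $P_{x^i}(E_i)\le e^{-(1+\eta)\eps}P_x(E_i)$, and validity gives
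\[
P_x(E_i)\le\frac\delta{1-e^{-\eta\eps}} .
\]
Combining \eqref{eq:tail} and \eqref{eq:slack}, we obtain
\begin{equation}\label{eq:survive}
P_x(T>t)\le e^{-\rho_0/C_1}+\frac{e^{-2\eta\rho_0}}{1-e^{-\eta\eps}}\le e^{-c'\rho_0},
\end{equation}
where $c'>0$ depends only on $\gamma$.

It remains to show that the rare long runs contribute little. For any $s$, apply validity to the event $\{T\ge s,\ L^{(s)}(x,x^1)>0\}$. By Hoeffding's inequality and $\mu\ge\kappa/3$,
\begin{align*}
P_x(T\ge s)-\delta
&\le P_x\bigl(L^{(s)}(x,x^1)\le0\bigr)+e^\eps P_{x^1}\bigl(L^{(s)}(x,x^1)>0\bigr)\\
&\le(1+e^\eps)\,e^{-s\eps^2/(18m^2)} .
\end{align*}
For $s>t$, the quantity $(P_x(T\ge s)-\delta)_+$ is at most the geometric mean of this bound and \eqref{eq:survive}. For $s\le t$ it is at most $1-\delta$. Summing gives, for a constant $C'$ depending only on $\eps$,
\[
U_\delta(T)\le t+C'm^2e^{-c'\rho_0/2}\le u\bigl(1-\eta+C'\rho_0e^{-c'\rho_0/2}\bigr).
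\]
This is less than $u$, because $\rho_0\ge C$.

\paragraph{Construction.}
Apply Proposition~\ref{prop:alarm} with $k$ as above and
\[
t=\lceil(1+3\eta)u\rceil\le(1+4\eta)u,\qquad z=(1-\eta)m .
\]
Its hypotheses follow from $Cm\le u\le m^2/(C\log(2d))$. Let $T=\min(\tau,t)$. The event $\{T>s\}$ is determined by $Q_s$. The stated memory bound follows from $t/z\le2r_0$ and $z^2/t\le\rho_0$. By (i) and $\delta\le\frac12$,
\[
U_\delta(T)\ge t\,\frac{1-\eta-\delta}{1-\delta}\ge(1+3\eta)(1-2\eta)u\ge u .
\]

The log-likelihood ratio of the stopped transcript is $L^{(T)}(x,x^i)$. For validity it therefore suffices to show that $P_x(L^{(T)}(x,x^i)>\eps)\le\delta$. We have $\mu t\le\eps t/(2m)\le\eta m$. By \eqref{eq:loss}, the event in question thus implies $D_{T,i}>z$.

If $k=d$, this has probability zero by (ii). Otherwise $\theta>\gamma$, and (ii), \eqref{eq:have} and \eqref{eq:need} bound the probability by
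\[
\exp\Bigl(-\frac{(1-\eta)^4\rho_0}{2(w+\eta)(1+4\eta)}\Bigr)
\le\exp\Bigl(-\frac{\rho_0}{2(w+12\eta)}\Bigr)\le\delta .
\]
This completes the proof.

\subsection{Proof of Theorem~\ref{thm:odometer}}\label{app:odometer}

\paragraph{Lower bound.}
Suppose that a valid odometer has $\EAO_t\le h$ and $b<(1-\theta-\gamma)d\log_2r_0$. Fix $x$, and take
\[
z=(1+2\eta)h/\kappa,\qquad E=\{\mathcal O^t\le\kappa(\mu t+z)\}\in\sigma(Q_t,Z).
\]
By \eqref{eq:loss},
\[
\E_x\bigl(\mathcal O^t/\kappa-\mu t\bigr)_+\le h/\kappa+\E_x|D_{t,1}|\le h/\kappa+\sqrt t\le(1+\eta)h/\kappa .
\]
Markov's inequality gives $P_x(E)\ge\eta/(1+2\eta)\ge\eta/2$.

On $E\cap\{D_{t,i}>z\}$ the loss $L^{(t)}(x,x^i)$ exceeds $\mathcal O^t$, so this event has probability at most $\delta$. The values $r=t/z$ and $\rho=z^2/t$ satisfy \eqref{eq:range}. Proposition~\ref{prop:tail}, together with \eqref{eq:bits} and \eqref{eq:slack}, now gives
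\[
P_x(E)\le e^{-\rho_0/C_1}+e^{-2\eta\rho_0}<\eta/2 .
\]
This is a contradiction.

\paragraph{Construction.}
Here $\theta\ge\gamma$, so $\delta>0$. Apply Proposition~\ref{prop:alarm} with $k$ as above, with $z=(1-\eta)h/\kappa$, and with $\eta'=\eta\sqrt\gamma/4$ in place of $\eta$. This gives the stated memory bound. Put
\[
z'=\sqrt{2t\log(2/\delta)}\le\sqrt2\,h_0/\kappa\le\sqrt{2/\gamma}\;h/\kappa ,
\]
and report
\[
\mathcal O^s=
\begin{cases}
\kappa(\mu s+z),&s\le t\text{ and }s<\tau,\\
\kappa(\mu s+z'),&\tau\le s\le t,\\
\kappa s,&s>t.
\end{cases}
\]

The third bound is never exceeded. By Hoeffding's inequality, the second is exceeded with probability at most $\delta/2$. By (ii), $\eta'\le\eta$ and \eqref{eq:have}, the first is exceeded with probability at most
\[
\exp\Bigl(-\frac{\rho_0}{2(w+12\eta)}\Bigr)\le\delta e^{-\eta\rho_0}\le\delta/2 .
\]
Here we used \eqref{eq:need} and $(w+12\eta)^{-1}-(w+20\eta)^{-1}\ge2\eta$. The odometer is therefore $\delta$-valid.

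Doob's inequality gives $\E_x\max_{s\le t}|D_{s,i}|\le2\sqrt t$. By (i),
\[
\EAO_t\le\kappa\bigl(z+\eta'z'+2\sqrt t\bigr)\le(1-\eta)h+\frac{\eta h}2+\frac{2h}C\le h .
\]
This completes the proof.

\subsection{Proofs of Corollaries~\ref{cor:filter} and~\ref{cor:odometer}}\label{app:cor}

\paragraph{Filters under approximate DP.}
Fix $\theta>0$ and let $u=u_0/\theta$. Then $u/m=m^{1-o(1)}$, and $m^2/u=2\theta\log(1/\delta)$ grows faster than $\log(2d)$. For any fixed $\gamma$, both parts of Theorem~\ref{thm:filter} therefore apply eventually. The logarithmic factor in each part is $(1+o(1))\log_2m$.

If $\theta<1-\varphi$, choose $\gamma<1-\varphi-\theta$. Part (a) shows that utility $u$ cannot be reached with $\varphi d\log_2m$ bits. If $\theta>1-\varphi$, choose $\gamma<\theta-1+\varphi$. Part (b) shows that it can be reached. For $\varphi>0$ the ceiling is negligible because $d\to\infty$, and for $\varphi=0$ the ceiling equals zero. Letting $\theta\to1-\varphi$ proves Corollary~\ref{cor:filter}(a).

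\paragraph{Filters under pure DP.}
Let $u=m^{1+\psi}$ for fixed $\psi\in(0,1)$, so that $\theta=0$. Both parts of Theorem~\ref{thm:filter} apply eventually. They show that $(1-\gamma)\psi d\log_2m$ bits are necessary and $(\psi+o(1))d\log_2m$ bits are sufficient. Taking $\psi$ on either side of $\varphi$, and $\gamma$ small, proves Corollary~\ref{cor:filter}(b).

\paragraph{Odometers.}
Fix $\theta>0$ and let $h=\sqrt\theta\,h_0$. Then $\kappa t/h=t^{1/2-o(1)}$ and $h^2/(\kappa^2t)=2\theta\log(1/\delta)$. For any fixed $\gamma<\min\{\theta,1\}$, both parts of Theorem~\ref{thm:odometer} apply eventually, with logarithmic factors $(1+o(1))\log_2\sqrt t$. As above, overshoot $h$ can be reached with $\varphi d\log_2\sqrt t$ bits if $\theta>1-\varphi$, and cannot if $\theta<1-\varphi$. This proves Corollary~\ref{cor:odometer}.

\end{document}
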